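# Using the Logistic Regression as a Naive Bayes with a given prior: a sharp threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Azeraf, Monfrini and Pieczynski showed that every Logistic Regression is a Naive Bayes used in a discriminative way. Their conversion treats the prior of the Naive Bayes as a free parameter, although it stands for the law of the labels. We determine how far the result extends when this law is prescribed. Every prior can be obtained exactly when the weight vectors lie on a level set of a separable strictly convex function. For independent Gaussian weights, with $T$ features and $N$ labels, this property has a sharp threshold at $N=\kappa T\ln T$, where $\kappa\in[1/6,1]$ is given by a one-dimensional variational problem. Below the threshold, the conversion works for all intercepts and all priors, whereas the Gaussian Naive Bayes cannot do so beyond $2T+1$ labels. Above it, the conversion fails even for zero intercepts and equiprobable labels. Far above it, some label laws are at total variation distance $1-o(1)$ from every prior that a Naive Bayes can offer.

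## 1 Introduction

Let $x$ be a label in $\Lambda_X=\{\lambda_1,\dots,\lambda_N\}$ and $y_{1:T}\in\mathbb R^T$ an observation. The Logistic Regression with weights $W_i\in\mathbb R^T$ and intercepts $b_i$ is
$$p(x=\lambda_i\mid y_{1:T})\propto\exp(W_i\cdot y_{1:T}+b_i).\tag{1}$$
It is usually paired with the Naive Bayes [2]. Azeraf, Monfrini and Pieczynski [1] write the posterior of the latter as
$$p(x=\lambda_i\mid y_{1:T})\propto\pi(i)^{1-T}\prod_{t=1}^T L^{(t)}_{y_t}(i),\tag{2}$$
with $\pi(i)=p(x=\lambda_i)$ and $L^{(t)}_{y_t}(i)=p(x=\lambda_i\mid y_t)$. Their Proposition 2 obtains every model (1) by a suitable choice of $\pi$ and $L^{(t)}$.

In an application, the label frequencies are given. One would like $\pi$ to equal them, and the $L^{(t)}$ to be the true posteriors of a Naive Bayes with this prior. We ask when this stronger conversion is possible.

Other equivalence results also leave the prior free [3, 4]. Banerjee [5] relates affine log-odds to exponential families, and our Lemma 1 is a form of his observation. Khosravi et al. [6] describe, for binary features, the Naive Bayes laws sharing a given Logistic Regression, and select one by maximum likelihood. To our knowledge, it was not known when all priors can be reached.

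The question turns out to be a separable analogue of fitting an ellipsoid to random points. The threshold $T^2/4$ for that problem was established for approximate fits in [7], and recently for exact fits in [8, 9, 10]. Like [7] and [11], we compare with a Gaussian problem governed by a statistical dimension [12]. Their theorems do not cover our case, in which the cone is infinite-dimensional and the threshold comes from the rare, extreme weights of each feature.

There are two contributions:

1. We characterize the weights for which every prior can be obtained, and we give a counterexample with two features and four labels.
2. For Gaussian weights, we prove a sharp threshold at $N=\kappa T\ln T$. Far above it, we show that the prior cannot even be approximated.

Section 2 contains the characterization and Section 3 the results on random weights. A conclusion follows, and the appendices prove the threshold.

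## 2 The Logistic Regression as a Naive Bayes with a given prior

### 2.1 Admissible priors

A Naive Bayes is a law $\pi(i)\prod_t p_{it}(y_t)$, where the prior $\pi$ is positive and the $p_{it}$ are arbitrary positive densities on $\mathbb R$. We call $\pi$ *admissible* for $(W,b)$ if some Naive Bayes with prior $\pi$ has posterior (1). We view $W=(W_{it})$ as an $N\times T$ matrix, and we assume that the entries of each column are distinct.

**Lemma 1.** The prior $\pi$ is admissible if and only if there are positive functions $h_t$ such that $K_t(w)=\ln\int e^{wy}h_t(y)\,dy$ is finite at each $W_{it}$ and
$$\ln\pi(i)-b_i=\sum_{t=1}^T K_t(W_{it})\quad\text{for all } i.\tag{3}$$

**Proof.** If the posterior is (1), then $\prod_t p_{it}(y_t)/p_{1t}(y_t)$ is proportional to $e^{(W_i-W_1)\cdot y_{1:T}}$. Varying one coordinate at a time gives
$$p_{it}(y)=h_t(y)\,e^{W_{it}y-K_t(W_{it})},$$
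with $h_t(y)=e^{-W_{1t}y}p_{1t}(y)$. Any densities of this form give a posterior proportional to $\pi(i)\exp(W_i\cdot y_{1:T}-\sum_tK_t(W_{it}))$. This is (1) exactly when (3) holds up to a constant, which we absorb in $h_1$. ∎

In this case $L^{(t)}_y(i)\propto\pi(i)e^{W_{it}y-K_t(W_{it})}$, which is the softmax form used in [1].

For Gaussian densities, each $K_t$ is quadratic. The vectors (3) then lie in a space of dimension at most $2T+1$, so the Gaussian Naive Bayes cannot reach all priors when $N>2T+1$.

### 2.2 Characterizing the weights that allow every prior

We set
$$\mathcal C(W)=\Big\{\Big(\sum_t f_t(W_{it})\Big)_{i\le N}: f_1,\dots,f_T\text{ convex}\Big\},$$
where $f_t$ is defined on an interval containing the entries of column $t$.

**Proposition 1.** The following are equivalent.

- (a) For every $b$, every prior is admissible for $(W,b)$.
- (b) The uniform prior is admissible for $(W,0)$.
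- (c) There are convex functions $f_t$, at least one of them strictly convex, such that $\sum_tf_t(W_{it})$ does not depend on $i$.
- (d) $\mathcal C(W)=\mathbb R^N$.
- (e) No two distinct probability vectors $\rho,\rho'$ satisfy $\sum_i\rho_if(W_{it})\le\sum_i\rho'_if(W_{it})$ for all $t$ and all convex $f$.

**Proof.** Clearly (a) implies (b). Each $K_t$ is strictly convex, so (b) implies (c) by Lemma 1.

Assume (c). After any small perturbation, the values of a strictly convex function at $N$ distinct points are still those of a convex function. Since the cone $\mathcal C(W)$ contains the constants, it contains a neighbourhood of $0$. This is (d).

By separation, (d) fails exactly when some $v\ne0$ has nonnegative inner product with all of $\mathcal C(W)$. Such a $v$ has zero sum, so it is a positive multiple of some $\rho'-\rho$. Hence (d) and (e) are equivalent.

Assume (d). For each of the $2N$ signed basis vectors, fix a representation by piecewise linear convex functions, together with subgradients at the entries of $W$. Given $r\in\mathbb R^N$, combine these representations with the weights $(\pm r_j)_+$. We get convex $f_t$ with $\sum_tf_t(W_{it})=r_i$, whose values and subgradients $s_{jt}$ at $W_{jt}$ depend continuously on $r$. Let
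$$h_t(y)=\sum_{j=1}^N e^{f_t(W_{jt})-s_{jt}W_{jt}}\,\frac{e^{-(y-s_{jt})^2/2}}{\sqrt{2\pi}}.$$
Then
$$K_t(w)=\frac{w^2}2+\ln\sum_j\exp\big(f_t(W_{jt})+s_{jt}(w-W_{jt})\big).$$
At $w=W_{it}$, the largest exponent is $f_t(W_{it})$. Therefore
$$0\le K_t(W_{it})-f_t(W_{it})-W_{it}^2/2\le\ln N.$$
The map $\Phi(r)=(\sum_tK_t(W_{it}))_i$ is thus continuous, and $\Phi(r)-r$ is bounded. For any $r^*$, Brouwer's theorem gives a fixed point of $r\mapsto r^*+r-\Phi(r)$. So $\Phi$ is onto, and Lemma 1 gives (a). ∎

The restriction on $\pi$ comes from conditional independence, and the posterior (1) alone does not impose it. Indeed, suppose that each $W_i$ is a vertex of the convex hull of the rows, a condition studied in [13]. Each label then has posterior close to 1 somewhere. The label laws obtained by averaging (1) against positive observation densities form a convex set whose closure is the simplex. So *every* positive label law occurs for some data following (1) exactly.

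For example, take $b=0$ and the four rows $(2,2)$, $(-2,-2)$, $(1,-1)$, $(-1,1)$. All four are vertices, so the labels can be equiprobable. However, $K_t(2)+K_t(-2)>K_t(1)+K_t(-1)$, and every admissible prior satisfies
$$\pi(1)\pi(2)>\pi(3)\pi(4).$$

On the other hand, rows of equal Euclidean norm satisfy (c) with $f_t(w)=w^2$, whatever $N$ is. The answer thus depends on the weights, and we turn to typical ones.

## 3 Random weights: a threshold at $\kappa T\ln T$ labels

### 3.1 Gaussian weights and the constant $\kappa$

From now on, the $W_{it}$ are independent standard Gaussian variables and $T\to\infty$. The variance plays no role in (c). "With high probability" (w.h.p.) means with probability tending to 1.

For $j\ne i$, we have $\mathbb P(W_j\cdot W_i\ge|W_i|^2)\le\mathbb Ee^{-|W_i|^2/2}=2^{-T/2}$. So w.h.p. all rows are vertices as long as $N=o(2^{T/4})$. Throughout this range, the Logistic Regression itself is compatible with every positive label law.

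Let $X$ be the isonormal Gaussian process of a Hilbert space. The *statistical dimension* [12] of a convex cone $\mathcal K$ is
$$\delta(\mathcal K)=\mathbb E\sup_{f\in\mathcal K}\big(2X(f)-\|f\|^2\big)=\mathbb E\Big(\sup_{f\in\mathcal K,\ \|f\|\le1}X(f)\Big)^2.$$
In $L^2(\mathbb R_+,e^{-x}dx)$, let $d(\ell)$ be the statistical dimension of the cone generated by the functions $(x-a)_+$, $0\le a\le\ell$. We set
$$\kappa=2\lim_{\ell\to\infty}d(\ell)/\ell.$$
Appendix A shows that the limit exists and that $1/6\le\kappa\le1$.

### 3.2 The threshold

**Proposition 2.**

1. If $\limsup N/(T\ln T)<\kappa$, then w.h.p. every prior is admissible for $(W,b)$, simultaneously for all $b$.
2. If $\liminf N/(T\ln T)>\kappa$, then w.h.p. the uniform prior is not admissible for $(W,0)$.

**Proof.** By Proposition 1, both statements concern property (c). This property survives the deletion of rows, so we may assume $N=\lfloor\alpha T\ln T\rfloor$ with $\alpha>0$ fixed. Appendix B proves that (c) holds w.h.p. when $\alpha<\kappa$. Appendix C proves that it fails w.h.p. when $\alpha>\kappa$. ∎

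Informally, a feature with an arbitrary law supplies $\kappa\ln N$ degrees of freedom. This agrees with the known logarithmic bound on the statistical dimension of convex sequences [14].

### 3.3 Approximating the prior above the threshold

The next lemma is also used in Appendix C. It follows the method of computing probabilities by counting Weyl chambers [15].

Consider *blocks* $B_1,\dots,B_T\subset\{1,\dots,N\}$, at least one of which is the full set. Attach to them independent variables $(w_{it})_{i\in B_t}$, with a common atomless law within each block. Let $\mathcal E$ be the cone of vectors $e_i=\sum_{t:\,i\in B_t}f_t(w_{it})$ with $f_t$ convex.

A *valley* on $B_t$ is a vector, zero outside $B_t$, whose entries in increasing order of $w_{it}$ form a strictly decreasing sequence followed by a strictly increasing one. Either sequence may be empty.

**Lemma 2.** Fix $r\in\mathbb R^N$ and integers $z\ge2$ and $1\le k\le N$. Let $\Pi=\prod_t(|B_t|+1)^{2z-1}$.

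1. The probability that $r$ is a sum of valleys, one per block, is at most $\Pi z^{-N}$.
2. With probability at least $1-2^N\Pi z^{-k}$, there are at most $(\mathrm eN/k)^k$ sets of the form $\{i:e_i>r_i\}$ with $e\in\mathcal E$.

**Proof.** Fix the lengths of the decreasing parts, among $\prod_t(|B_t|+1)$ choices. Condition on the resulting index sets $I_1,\dots,I_{2T}$. The orders inside these sets are independent and uniform. They therefore select a uniform chamber among the $\prod_c|I_c|!$ chambers of the product of braid arrangements in $\prod_c\mathbb R^{I_c}$. This chamber must meet the set of tuples summing to $r$, an affine subspace of codimension $N$.

By Zaslavsky's theorem [16], a generic affine subspace of codimension $N$ meets $\sum_{j\ge N}c_j$ chambers. Here the $c_j$ are the unsigned coefficients of the characteristic polynomial:
$$\sum_jc_jz^j=\prod_c z(z+1)\cdots(z+|I_c|-1)\le\prod_c|I_c|!\,(|I_c|+1)^{z-1}.$$
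A non-generic subspace meets no more chambers, because they are open. Since $\sum_{j\ge N}c_j\le z^{-N}\sum_jc_jz^j$, the first statement follows.

Now suppose that the sets $\{i:e_i>r_i\}$ shatter a set $I$ of size $k$. As $\mathcal E$ contains the constants, its restriction to $I$ meets every open orthant centred at $r|_I$. Being convex, it contains $r|_I$ in its interior. We can therefore represent $r|_I$ with functions of the form $f_t(w)+\varepsilon w^2$, which give valleys. By the first statement, this has probability at most $\Pi z^{-k}$.

We take a union bound over $I$. By the Sauer–Shelah lemma, a family shattering no set of size $k$ has at most $(\mathrm eN/k)^k$ members. ∎

**Proposition 3.** Suppose that $N/(T\ln T)\to\infty$, and let $b$ be deterministic. For each $\eta>0$, w.h.p. some prior is at total variation distance at least $1-\eta$ from every admissible prior.

**Proof.** Apply Lemma 2 with full blocks, $r=-b$, a large fixed $z$, and $k=\lceil N/\ln z\rceil$. Here $\Pi=e^{o(N)}$. By Lemma 1, for any fixed $\varepsilon>0$, there are w.h.p. at most $e^{\varepsilon N}$ sets $H=\{i:\pi(i)>c\}$ with $\pi$ admissible and $c>0$.

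Fix a small $a>0$ and take $\varepsilon=a^6$. Keep each label independently with probability $a^2$. Hoeffding's inequality shows that some resulting set $D$ satisfies
$$a^2N/2\le|D|\le2a^2N,\qquad|D\cap H|\le a^2|H|+a^3N\ \text{ for all these }H.$$
For an admissible $\pi$, take $H=\{i:\pi(i)>1/(aN)\}$, so that $|H|\le aN$. The set $D\setminus H$ has mass at most $2a$ under $\pi$, and at least $1-4a$ under the uniform law on $D$. We choose $6a<\eta$ and perturb this uniform law to make it positive. ∎

## 4 Conclusion

A Logistic Regression is always a Naive Bayes for some prior. When the prior is prescribed, the conversion becomes a convex interpolation problem. For Gaussian weights, it is solvable for all priors up to $\kappa T\ln T$ labels, and no further. Arbitrary feature laws thus gain exactly a logarithmic factor over the Gaussian limit of $2T+1$ labels, while the Logistic Regression remains compatible with all priors for exponentially many labels. We have no closed form for $\kappa$. It would also be interesting to study trained weights, for which Proposition 1 applies but Proposition 2 does not.

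## Appendix

We use the following notations:

- $n=\ln N$, so that $T\sim N/(\alpha n)$, and $\tilde O$ hides fixed powers of $n$;
- $c$ and $C$ are positive constants independent of $N$;
- $\gamma$ is the standard Gaussian law, $Q(s)=\gamma((s,\infty))$, and $\tau(a)$ is defined by $Q(\tau(a))=e^{-a}$ for $a\ge\ln2$;
- the *ramp with knot* $s\ge0$ is $\phi_s(w)=(w-s)_+/\sigma(s)$, normalized in $L^2(\gamma)$, and $\phi_s(w)=\phi_{-s}(-w)$ for $s<0$;
- the *grid* is the set of nonzero multiples of $h=n^{-10}$;
- $\mathcal R[a,a']$ is the cone generated by the grid ramps with $\tau(a)\le|s|\le\tau(a')$.

The function $\tau$ is concave. Mills' ratio gives $\tau'(a)\sim(2a)^{-1/2}$ and $\sigma(s)^2\asymp Q(s)/(1+s)^2$.

Besides Gaussian concentration and the scalar Hoeffding and Bernstein inequalities, we use four results. Below, $\Gamma,g,g',\zeta$ have independent standard Gaussian entries, and $p,p'$ range over compact sets.

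- **Gordon [17].** For continuous $\chi$,
$$\mathbb E\min_p\max_{p'}\big(p\cdot\Gamma p'+|p||p'|\zeta+\chi(p,p')\big)\ge\mathbb E\min_p\max_{p'}\big(|p'|\,g\cdot p+|p|\,g'\cdot p'+\chi(p,p')\big).$$
- **Chevet [18].** $\mathbb E\max p\cdot\Gamma p'\le C\big(\max|p'|\ \mathbb E\max g\cdot p+\max|p|\ \mathbb E\max g'\cdot p'\big)$.
- **Matrix Chernoff [19].** Take independent positive semidefinite $N\times N$ matrices of norm at most $R$, whose sum has expectation $\succeq\mu I$. The sum is $\succeq\mu I/2$ except with probability $Ne^{-\mu/(8R)}$.
- **Matrix Bernstein [19].** Take an $N\times T$ matrix, $T\le N$, with independent centred entries of variance at most $v$ and bounded by $R$. Its squared operator norm has expectation $O(vNn+R^2n^2)$.

### A. Preliminaries: cones of ramps and a comparison lemma

Two facts are used repeatedly.

**(S)** For cones of nonnegative functions, $\delta(\mathcal K+\mathcal K')\le\delta(\mathcal K)+\delta(\mathcal K')$, with equality if the supports are disjoint. This follows from $\|f+f'\|^2\ge\|f\|^2+\|f'\|^2$.

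**(P)** If a cone has $\tilde O(1)$ nonnegative unit generators, the total coefficient of any element $f$ is $\tilde O(\|f\|)$. Moving each generator by at most $e^{-c\sqrt n}$ therefore changes $\delta$ by $o(1)$.

**Lemma 3.** The limit $\kappa$ exists and lies in $[1/6,1]$. For fixed $q\in(0,1]$, we have $\delta(\mathcal R[\sqrt n,qn])\sim\kappa qn$.

**Proof.** The unit vectors $\psi_a(x)=e^{a/2}(x-a)_+/\sqrt2$ satisfy
$$\langle\psi_a,\psi_{a'}\rangle=R(a-a'),\qquad R(x)=(1+|x|/2)e^{-|x|/2}.$$
By stationarity and (S), $d$ is subadditive, so the limit exists.

*Lower bound on $\kappa$.* Take $f=\int_0^\ell X(\psi_a)_+\psi_a\,da$, so that $\mathbb EX(f)=\ell/2$. For standard Gaussians $Z,Z'$ with correlation $R\in[0,1]$, the quantity $\mathbb EZ_+Z'_+$ is convex in $R$. It is therefore at most $(1-R)/(2\pi)+R/2$. Since $\int R=8$ and $\int R^2=5$, we get $\mathbb E\|f\|^2\le3\ell$. Testing with $f/6$ gives $d(\ell)\ge\ell/12$.

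*One window.* Under $w=\tau(x)$, the law $\gamma$ becomes $e^{-x}dx$, and $\phi_{\tau(a)}$ becomes
$$c_ae^{a/2}g_a((x-a)_+),\qquad g_a(y)=\frac{\tau(a+y)-\tau(a)}{\tau'(a)}.\tag{4}$$
Here $0\le g_a(y)\le y$, and $g_a(y)\to y$ as $a\to\infty$, so $c_a\to1/\sqrt2$. Thus $\langle\phi_{\tau(a)},\phi_{\tau(a+x)}\rangle$ is at most $CR(x)$ and tends to $R(x)$. Moreover, $a\mapsto\phi_{\tau(a)}$ is Lipschitz in $L^2$, since
$$\|(w-\tau(a))_+-(w-\tau(a+x))_+\|\le x\tau'(a)e^{-a/2}=xc_a\sigma(\tau(a)).$$

For fixed $\ell$, the process $X(\phi_{\tau(a+\cdot)})$ therefore converges in law in $C[0,\ell]$ to $X(\psi_\cdot)$, and its supremum is bounded in every $L^p$. Its covariances are bounded below. In the definition of $\delta$, only combinations of total coefficient at most $C_\ell\sup|X|$ then matter. The grid has mesh $O(h\sqrt n)\to0$ in the variable $a$. Hence the positive grid knots of a window $[a,a+\ell]\subset[\sqrt n,2n]$ generate a cone of statistical dimension $d(\ell)+o(1)$, uniformly in $a$.

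*All windows.* Covering both tails by windows, (S) gives the upper bound $(2d(\ell)/\ell+o(1))qn$.

For the lower bound, separate the windows by gaps of length $\sqrt\ell$. A window splits into $O(\ell)$ pieces on which inner products are at least $1/2$. So an element $f_j$ of its cone has total coefficient at most $C\sqrt\ell\,\|f_j\|$. The decay of $R$ gives
$$\Big\|\sum_jf_j\Big\|^2\le\big(1+C\ell e^{-\sqrt\ell/3}\big)\sum_j\|f_j\|^2.$$
The statistical dimensions of the windows thus add up, within this factor. Letting $\ell\to\infty$ proves the asymptotic formula.

*Upper bound on $\kappa$.* Cut $\mathbb R$ into $M=\lceil N^{1+\varepsilon}\rceil$ intervals of equal Gaussian mass. Cap each generator of $\mathcal R[\sqrt n,n]$ at $N^{1/2+\varepsilon/4}$, then average it on each interval. By (4) and monotonicity, this moves it by $O(N^{-\varepsilon/4})$. After a change of sign on the left half of the intervals, the new cone consists of nondecreasing vectors of $\mathbb R^M$. The cone of all such vectors has statistical dimension $\sum_{j\le M}1/j$ [12]. By (P), $\kappa\le1+\varepsilon$. ∎

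**Lemma 4.** Let $n/2\le a\le n$ and $S=\tau(a)$. Let $\nu$ be $\gamma$ conditioned on $[-S,S]$. Consider the functions
$$f(w)=c_0+c_1w+\sum_s\mu_s\phi_s(w),\qquad\mu_s\ge0,$$
where $s$ runs over the grid points with $|s|\le S-h$. Uniformly in $a$:

1. $|c_1|+\sum_{|s|\le\tau(a-1/2)}\mu_s\le C\sqrt n\,\|f\|_{L^2(\nu)}$.
2. These functions form a cone of statistical dimension at most $(\kappa+o(1))n$ in $L^2(\nu)$.

**Proof.** Norms are taken in $L^2(\nu)$. The affine part of $f$ is a supporting line at $0$, so convexity gives $|c_0|+|c_1|\le C\|f\|$. By positivity, every partial sum of the ramp terms has norm at most $C\|f\|$.

Put $\bar\sigma(s)=\|(w-|s|)_+\|$. For $0<s\le s'$, the cosine between the two ramps is at least $\bar\sigma(s')/\bar\sigma(s)$. Group the knots according to their sign and to $\lfloor\log_2\bar\sigma(s)\rfloor$. Cosines within a group are at least $1/2$. Since $\bar\sigma(S-h)^2\ge ch^3e^{-a}$, there are $O(n)$ groups. By (4), $\|\phi_s\|\ge c$ when $|s|\le\tau(a-1/2)$. Cauchy–Schwarz over the groups gives the first statement.

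Split the ramp terms as $f_1+f_2$, where $f_1$ collects the knots of $\mathcal R[\sqrt n,a-\sqrt n]$. The knots of $f_2$ occupy $O(\sqrt n)$ groups. The cone of one group has statistical dimension at most $2\,\mathbb E\max_sX(\phi_s/\|\phi_s\|)^2=O(\ln n)$. By (S), $f_2$ ranges over a cone of statistical dimension $o(n)$.

By (4), restricting a ramp of $f_1$ to $[-S,S]$ moves it by at most $e^{-c\sqrt n}$ in $L^2(\gamma)$. By (P) and Lemma 3, $f_1$ ranges over a cone of statistical dimension at most $(\kappa+o(1))n$. Finally,
$$0\le f_1\le|f|+|c_0+c_1w|\,\mathbf 1_{|w|>\tau(\sqrt n)},$$
so $\|f_1\|\le(1+o(1))\|f\|$. Adding the contributions of the affine part, $f_1$ and $f_2$ gives $\sqrt\delta\le\sqrt{\kappa n}+o(\sqrt n)$. ∎

We now state the comparison lemma. Fix $\theta\in(0,1/2)$. Let $\xi_{it}$ be i.i.d. centred vectors of dimension $\tilde O(1)$ and covariance $\Sigma$, with
$$\mathbb E|\xi_{it}|^2=\tilde O(1),\qquad|\xi_{it}|\le\tilde O(N^{1/2-\theta}).$$
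For $u=(u_t)_{t\le T}$, set
$$(Au)_i=N^{-1/2}\sum_t\xi_{it}\cdot u_t,\qquad\hat u=(\Sigma^{1/2}u_t)_t,\qquad Gu=N^{-1/2}\Gamma\hat u.$$
Thus $G$ is $A$ with Gaussian vectors in place of the $\xi_{it}$.

**Lemma 5.** Let $U,V$ be nonempty compact sets and $r$ a vector, all deterministic with coordinates $\tilde O(1)$. Let $F(A)=\min_{u\in U}\max_{v\in V}v\cdot(Au-r)$, or the same expression with two maxima. Let $D=N^{-1/2}\max_U|\hat u|\max_V|v|$. For $|\omega|\le1$,
$$\ln\mathbb Ee^{\omega F(A)}\le\omega\,\mathbb EF(G)+\omega^2D^2/2+\tilde O(N^{1-\theta/4}).$$

**Proof.** We use Lindeberg's replacement method [11, 20] in multiplicative form.

Replace $U$ and $V$ by $N^{-3}$-nets, of size $e^{\tilde O(N)}$. This changes $F(A)$ and $\mathbb EF(G)$ by $o(1)$. Next, replace each maximum by $\beta^{-1}\ln\sum e^{\beta(\cdot)}$ and the minimum by $-\beta^{-1}\ln\sum e^{-\beta(\cdot)}$, with $\beta=N^{\theta/4}$. The resulting function $F_\beta$ differs from $F$ by $\tilde O(N/\beta)$.

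View $\Psi=e^{\omega F_\beta}$ as a function of one vector $\xi=\xi_{it}$. For some $\Delta=\tilde O(\beta N^{-1/2})$, its derivatives of order $k\le3$ in the direction $\xi$ are at most $C(\Delta|\xi|)^k\Psi$ in absolute value. Also, $\Psi(s\xi)\le e^{\Delta|\xi|}\Psi(0)$ for $0\le s\le1$. Taylor's formula gives
$$\mathbb E_\xi\Psi(\xi)=\Psi(0)\Big(1+q+O\big(\mathbb E(\Delta|\xi|)^3e^{\Delta|\xi|}\big)\Big),$$
where $q=o(1)$ depends on the law of $\xi$ only through $\Sigma$. The remainder is $\tilde O(N^{-1-\theta/4})$, both for $\xi_{it}$ and for its Gaussian counterpart.

The $NT\le N^2$ replacements therefore change $\ln\mathbb E\Psi$ by $\tilde O(N^{1-\theta/4})$. We conclude by Gaussian concentration, since $F(G)$ is $D$-Lipschitz in $\Gamma$. ∎

### B. Below the threshold: constructing the convex functions

Let $\alpha<\kappa$. Choose $\theta>0$ with $(1-2\theta)\kappa>\alpha$. Reserve the last $T_0=\lfloor T/n\rfloor$ columns, let $T_1=T-T_0$, and set
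$$r_i=-N^{-1/2}\sum_{t>T_1}(W_{it}^2-1).$$
By Bernstein's inequality, w.h.p. $\|r\|_\infty\le1$. In the first two steps we condition on such an $r$.

For $t\le T_1$, let $\xi_{it}$ list the centred values at $W_{it}$ of the functions $\phi_s\mathbf 1_{[-n,n]}$, where $\phi_s$ runs over the generators of $\mathcal R[\sqrt n,(1-2\theta)n]$. W.h.p. the truncation affects no entry of $W$. These vectors satisfy the assumptions of Lemma 5.

Centring lowers a statistical dimension by at most 1. By Lemma 3 and (P), the cone $\{\Sigma^{1/2}u_t:u_t\ge0\}$ therefore has a statistical dimension $\bar\delta$ with $T_1\bar\delta\ge(1+\eta)^2N$, for some fixed $\eta>0$. Put $M=2/\eta$ and
$$U=\{u:\ 0\le u_{ts}\le n^2,\ |\hat u|\le M\sqrt N\}.$$

**Step 1: the Gaussian problem has an exact solution.** Project each block $g_t$ of a standard Gaussian vector $g$ on this cone, and call the result $p=(p_t)$. W.h.p., $|p|^2\sim T_1\bar\delta$ and $\max_t|p_t|\le C\sqrt{\bar\delta}$. Choose $u\ge0$ with $\hat u=M\sqrt N\,p/|p|$. Then $|\hat u_t|=O(\sqrt n)$.

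A nonnegative combination $f$ of our ramps vanishes with probability at least $1/2$. Its variance is thus at least $\|f\|^2/2$, which gives $u_{ts}\le C|\hat u_t|$. Hence w.h.p. $u\in U$. As $0\in U$, we get
$$\mathbb E\max_Ug\cdot\hat u\ge(1+\eta-o(1))MN.$$
By Gordon's inequality, $\Theta=\min_{|v|=1}\max_Uv\cdot Gu$ has mean at least $(2-o(1))\sqrt N$. It is $M$-Lipschitz in $\Gamma$. So, except with probability $e^{-cN}$, we have $\Theta\ge|r|$, and the convex set $GU$ contains $r$.

**Step 2: the true problem has an approximate solution.** Take $V=[-1,1]^N$, so that $F(A)=\min_U\|Au-r\|_1\le N$. Step 1 gives $\mathbb EF(G)=o(1)$. Lemma 5 with $\omega=N^{-\theta/8}$ shows that w.h.p. $F(A)=\tilde O(N^{1-\theta/8})$.

Let $u^*$ be a minimizer and $\rho=Au^*-r$. Let $u^{(i)}$ minimize the same objective with row $i$ removed. Comparing the two objectives gives $|\rho_i|\le|(Au^{(i)}-r)_i|$. Since $u^{(i)}$ is independent of row $i$ of $A$, Bernstein's inequality yields $\|\rho\|_\infty\le n$ w.h.p. Therefore
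$$|\rho|=\tilde O(N^{1/2-\theta/16}).$$
Note that $\rho$ does not depend on the signs of the reserved entries.

**Step 3: removing the residual.** Fix a nonzero smooth function $\chi:\mathbb R\to[0,1]$ supported in $(0,1)$. With $m=\lceil n^4\rceil$, define
$$\chi_j(w)=\operatorname{sign}(w)\,\chi(m|w|-j),\qquad0\le j<m.$$
For $t>T_1$, let $P_t$ be the matrix $(\chi_j(W_{it}))_{i,j}$.

The columns of $P_t$ have disjoint supports. Except with probability $me^{-cN/m}$, each support has at most $N/m$ points, and then $\|P_t\|^2\le N/m$. This event depends only on the $|W_{it}|$. The expectation of $P_tP_t^\top$ on this event is therefore diagonal, and it is $\succeq cI$. Since $T_0m/N\asymp n^2$, the matrix Chernoff bound shows that w.h.p., for all $t>T_1$,
$$H_t:=\sum_{t'>T_1,\ t'\ne t}P_{t'}P_{t'}^\top\succeq cT_0I.$$

Let $H=\sum_{t>T_1}P_tP_t^\top$ and $a_t=P_t^\top H^{-1}\rho$. Then $\sum_tP_ta_t=\rho$, and
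$$a_t=(I+P_t^\top H_t^{-1}P_t)^{-1}P_t^\top H_t^{-1}\rho.$$
The vector $H_t^{-1}\rho$ does not depend on the signs in column $t$. Hoeffding's inequality gives, w.h.p. for all $t$,
$$|a_t|\le|P_t^\top H_t^{-1}\rho|=\tilde O(|\rho|/T_0)=\tilde O(N^{-1/2-\theta/16}).$$
As $\|\chi_j''\|_\infty=\tilde O(1)$, the functions
$$f_t(w)=N^{-1/2}(w^2-1)-\sum_ja_{tj}\chi_j(w),\qquad t>T_1,$$
are strictly convex. For $t\le T_1$, take $f_t=N^{-1/2}\sum_su^*_{ts}\phi_s$. Up to a constant independent of $i$, the sum $\sum_tf_t(W_{it})$ equals $(Au^*-r-\rho)_i=0$. This is (c). ∎

### C. Above the threshold: excluding all convex functions

Let $\alpha>\kappa$. Choose $\eta>0$ with $\sqrt{\kappa/\alpha}<1-6\eta$. A small $\varepsilon\in(0,1/8)$ is fixed at the end. Set
$$j_*=\lfloor\varepsilon n\rfloor,\qquad k=\lfloor T/n\rfloor,\qquad S_j=\tau((1-\varepsilon)n-j)\quad(0\le j\le j_*).$$

Lemma 5 cannot handle the most extreme entries, nor the few columns whose functions are much larger than the others. We control both with Lemma 2.

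**Step 1: the exceptional entries.** Let $J$ be a nonempty set of at most $2\varepsilon T$ columns. Take the full block for $t\in J$, and the block $\{i:|W_{it}|>S_j\}$ for $t\notin J$. Let $\mathcal E_{j,J}$ be the associated cone.

W.h.p. all blocks of the second kind have size at most $3N^{2\varepsilon}$. With $z=\lceil\varepsilon^{-1/2}\rceil$, this gives $\ln\Pi\le C\sqrt\varepsilon N$, where $C$ does not depend on $\varepsilon$. We apply Lemma 2 conditionally on the blocks, with shattered sets of size $\lceil N/\ln z\rceil$. There are $e^{o(N)}$ pairs $(j,J)$. So, for small $\varepsilon$, w.h.p. all of them satisfy:

- **(C1)** The vector $(1,\dots,1)$ is not a sum of valleys on the blocks.
- **(C2)** There are at most $e^{\varepsilon'N}$ sets $\{i:e_i>c\}$ with $e\in\mathcal E_{j,J}$ and $c\in\mathbb R$, where $\varepsilon'\to0$ as $\varepsilon\to0$.

Also, w.h.p., the entries of each column lie in $[-n,n]$, are $N^{-4}$-separated, and go beyond $S_0$ on both sides. We work on these events and suppose that (c) holds.

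**Step 2: choosing $j$ and $J$.** Replace each $f_t$ by its linear interpolation on column $t$, subtract its minimum, and rescale all the functions by a common factor. We obtain
$$\min_if_t(W_{it})=0,\qquad\sum_tf_t(W_{it})=1.$$
The rescaling is possible because some $f_t$ is not constant. All slopes are now at most $N^4$ in absolute value. Write, with $\mu_t\ge0$,
$$f_t(w)=c_{0t}+c_{1t}w+\int\phi_s(w)\,\mu_t(ds),\qquad m_t(j)=|c_{1t}|+\mu_t([-S_j,S_j])\le3N^4.$$
Let $M_j$ be the $(j+1)k$-th largest of the numbers $m_t(j)$.

*We claim that $M_{j_*}\ge N^{-9}$.* Suppose not, and let $J$ consist of the $(j_*+1)k$ columns with the largest $m_t(j_*)$. For $t\notin J$, the linear term and the knots in $[-S_{j_*},S_{j_*}]$ contribute at most $N^{-8}$ on $[-n,n]$. Evaluating $f_t$ at $0$ and at its minimizer gives $0\le c_{0t}\le N^{-8}$. Delete all these terms.

Every function is now nonnegative and convex, vanishes at the entries outside its block, and has a zero $w_t\in[-n,n]$. Add $N^{-9}|w-w_t|$ on the block. We get valleys whose row sums are within $3N^{-7}$ of 1.

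In each row, select a value that is at least $1/(2T)$. By convexity, it differs from the other values of its column on the same side of $w_t$ by at least $N^{-4}/(4nT)\ge N^{-6}$. We can therefore adjust the selected values so that every row sums to 1, while keeping valleys. This contradicts (C1) and proves the claim.

Since $M_0/M_{j_*}\le3N^{13}$, some $j<j_*$ satisfies $M_j\le C_\varepsilon M_{j+1}$. Let $J$ consist of the $(j+1)k$ columns with the largest $m_t(j)$. Outside $J$, every column has $m_t(j)\le M_j$, and at least $k$ columns have $m_t(j+1)\ge M_{j+1}$.

**Step 3: reduction to the grid.** Let $S=S_j$, and let $\nu$ be as in Lemma 4. Form $W'$ by redrawing from $\nu$ every entry with $|W_{it}|>S$. For each fixed pair $(j,J)$, the entries of $W'$ are i.i.d., and its columns outside $J$ are independent of $\mathcal E_{j,J}$.

Let $\xi_{it}$ list $W'_{it}$ and the centred values at $W'_{it}$ of the ramps of Lemma 4. Lemma 5 applies with $\theta=\varepsilon/2$.

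For $t\notin J$, move each knot of $f_t$ in $[-S,S]$ to the nearest knot of Lemma 4 on the same side, counting $0$ as positive. The displacement is at most $2h$. Call $u_t/\sqrt N$ the resulting coefficients, and set $u_t=0$ for $t\in J$. Rescale all the $f_t$, and with them the numbers $M_j$, so that $|\hat u|^2=N$.

The variances under $\nu$ of the discretized functions now sum to 1. Lemma 4 gives $kM_{j+1}^2\le Cn$, hence $M_j\le n^2/\sqrt N$. So $u$ belongs to the deterministic set
$$U_{j,J}=\{u:\ u_t=0\text{ on }J,\ \text{ramp coefficients}\ge0,\ \|u_t\|_1\le n^2,\ |\hat u|^2=N\}.$$
Define
$$Y_i=\sum_{t\notin J}\Big(f_t(W_{it})-\int f_t\,d\nu\Big)\mathbf 1_{|W_{it}|\le S}.$$
Since $\sum_tf_t(W_{it})$ is constant, $-Y\in\mathcal E_{j,J}$. We claim that w.h.p., uniformly over all possible $f_t$, $j$ and $J$,
$$\|Y-Au\|_1=o(N).\tag{5}$$

There are two sources of error. First, a redrawn entry contributes at most
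$$n^2N^{-1/2}\big(2+|W'_{it}|+|W'_{it}|/\sigma(|W'_{it}|)\big).$$
The bracket has bounded expectation, and $O(TN^{2\varepsilon})$ entries are redrawn on average. The total has expectation $\tilde O(N^{3/4})$.

Second, the knots have moved. Let $A_s$ be the $N\times T$ matrix of the centred derivatives $\partial_s\phi_s(W'_{it})$. Since $|\sigma'|\le\sqrt Q$, its entries have variance $O(n)$ and size $\tilde O(N^{(1-\varepsilon)/2})$. Thus $\mathbb E\|A_s\|^2=O(Nn^2)$. For $v\in\{\pm1\}^N$, the inner product of the error with $v$ is at most
$$\frac{n^2}{\sqrt N}\sum_t\Big(2h\int_{-S}^S(A_s^\top v)_t^2\,ds\Big)^{1/2}\le n^2\Big(2hT\int_{-S}^S\|A_s\|^2ds\Big)^{1/2}.$$
The right side has expectation $O(N/n^2)$.

Neither bound depends on the $f_t$ or on $J$. Summing over the at most $n$ values of $j$ and applying Markov's inequality proves (5).

**Step 4: the contradiction.** Fix $(j,J)$ and write $U=U_{j,J}$. By Lemma 4,
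$$\mathbb E\max_U(g\cdot\hat u)_+\le\sqrt{NT(\kappa+o(1))n}\le(1-6\eta)N.\tag{6}$$
Chevet's inequality and Lemma 5 give $\max_U\|Au\|_1\le C_0N$, for an absolute constant $C_0$, except with probability $e^{-cN}$. By (5), $\|Y\|_1\le2C_0N$. The set
$$I=\{i:-2C_0/\eta\le Y_i<2C_0/\eta\}$$
therefore has at least $(1-\eta)N$ elements. Put $r_i=\eta\lfloor Y_i/\eta\rfloor$ on $I$, and $r_i=0$ elsewhere.

The pair $(I,r)$ is determined by $O(\eta^{-2})$ level sets of $-Y$. By (C2), it belongs to a list of at most $\exp(C\varepsilon'N/\eta^2)$ pairs, with $C$ absolute. This list depends only on $\mathcal E_{j,J}$.

Let $V$ be the set of vectors supported in $I$ with $|v|\le\sqrt N$ and $\|v\|_\infty\le C_1$. Testing with a clipped Gaussian vector shows that $\mathbb E\max_Vg\cdot v\ge(1-2\eta)N$ when $C_1=C_1(\eta)$ is large. By (5), our supposed solution gives
$$F(A)=\min_U\max_Vv\cdot(Au-r)\le\eta N+o(N)\le2\eta N.\tag{7}$$

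Now consider a fixed pair $(I,r)$. The quantity $\mathbb E\max_V(g-r)\cdot v$ is an even convex function of $r$, so it is smallest at $r=0$. Gordon's inequality and (6) yield
$$\mathbb EF(G)\ge(1-2\eta)N-(1-6\eta)N-\sqrt N\ge3\eta N.$$
By Lemma 5, with $\omega=-\eta$ and $D^2\le N$, the event (7) has probability at most $\exp(-\eta^2N/2+o(N))$.

Finally, choose $\varepsilon$ so small that $C\varepsilon'/\eta^2<\eta^2/4$. The list is independent of the columns of $W'$ outside $J$, so we may take a union bound over it. We then take one over the $e^{o(N)}$ pairs $(j,J)$. The total probability tends to 0, so w.h.p. (c) fails. ∎
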